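\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\relu{\operatorname{ReLU}}
\newcommand\fsdp{f_{\mathrm{SDP}}}
\newcommand\loc{\mathrm{loc}}
\renewcommand\paragraph[1]{\medskip\noindent\textbf{#1}}

\title{Certifying robustness to adversarial examples\\ by low-rank local search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks based on local search are cheap, but their failure proves nothing. The semidefinite program (SDP) of Raghunathan, Steinhardt and Liang does prove robustness, but it optimizes over a matrix with one row and column per unit. We show that local search can deliver essentially the same guarantee. For any ReLU network with $n$ units, depth $L$ and valid interval bounds, we give a smooth objective with $k+2$ variables per unit, where $k=O(L^4\alpha^{-2}\log\frac{n}{\alpha\gamma})$. At \emph{every} local maximum, the margin is at least the SDP value minus $\gamma$ times the radius of the output interval. It is at most the SDP value with all intervals widened by a factor $1+\alpha$. No genericity, constraint qualification or bound on the weights is needed. Gradient flow converges to a point with this guarantee from almost every start, and a second-order method finds one in polynomially many steps in real arithmetic. In contrast, a local maximum of the usual low-rank factorization can miss adversarial examples at rank linear in $n$. For two hidden layers and inverse-polynomial $\gamma$, our rank is optimal for nearly feasible factorizations up to a factor $O(\log(1/\alpha))$.
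\end{abstract}

\section{Introduction}

The robustness of a classifier is usually tested by running gradient ascent on its input \cite{madry}. A step costs one forward and one backward pass, so the test applies to any network that can be trained. However, the search may stop at a poor local maximum, and many defenses that passed such tests were later broken \cite{athalye}.

Raghunathan, Steinhardt and Liang \cite{rsl} introduced an SDP relaxation that rules out all attacks in an $\ell_\infty$ ball. It is effective even on \emph{foreign} networks, whose training ignored the relaxation. Its drawback is its size, and they asked how to bring it to large convolutional networks. One natural answer replaces each activation by a short vector and runs local search on these vectors \cite{bm,zhang,chiuzhang}. This is an attack again, with a few extra channels, and it has the same weakness: a local maximum might be far from the global one.

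In this work, we design an attack of this kind whose failure is always a proof. Let $\fsdp(\rho)$ be the SDP bound on the margin when the input box and all intermediate intervals are scaled by $\rho$ about their midpoints. Let $R$ be the radius of the interval bound on the margin. Our results are as follows.

\hspace{10pt} 1. For every ReLU network with $n$ units and depth $L$, every choice of valid intervals, and all $\alpha,\gamma\in(0,1]$, we give an explicit smooth objective of rank $k=O(L^4\alpha^{-2}\log\frac n{\alpha\gamma})$. At each of its local maxima the margin $f(\mu)$ satisfies
\[
\fsdp(1)-\gamma R\;\le\; f(\mu)\;\le\;\fsdp(1+\alpha)
\]
(Theorem~\ref{thm:main}). The rank does not depend on the weights. A gradient costs $k+1$ forward and backward passes, and convolutions are never unrolled.

\hspace{10pt} 2. The guarantee also holds at approximate second-order critical points. Gradient flow converges to such a point from almost every start. A second-order method reaches one in a number of steps polynomial in $n$, $1/\alpha$, $1/\gamma$ and the logarithm of the numerical range of the data (Theorem~\ref{thm:alg}).

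\hspace{10pt} 3. The form of the objective matters. If the SDP constraints are imposed exactly, a local maximum of rank $(n-10)/7$ can have negative margin while an adversarial example lies arbitrarily close to the clean input (Proposition~\ref{prop:hard}). Moreover, in the worst case a nearly feasible factorization needs rank $\Omega(\alpha^{-2}\log n/\log(1/\alpha))$ to reach the SDP value with inverse-polynomial $\gamma$, for $n$ large compared with $1/\alpha$. It also needs rank $\Omega(L/\alpha)$ (Proposition~\ref{prop:rank}).

\paragraph{Related work.}
Dathathri et al.\ \cite{dathathri} solve the dual of the verification SDP by a first-order method with linear memory. Other work gains speed by changing the relaxation \cite{affine,socp}. Closest to us, Zhang \cite{zhang} and Chiu and Zhang \cite{chiuzhang} apply the Burer--Monteiro factorization \cite{bm} to the primal. Chiu and Zhang test each local solution through its multipliers and raise the rank when the test fails. Rank at most $10$ suffices in their experiments. Their guarantee assumes a constraint qualification, and they note that rank of order $\sqrt n$ can be required in theory.

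For SDPs with $M$ constraints, the factorization has no spurious second-order critical points above rank about $\sqrt{2M}$, under regularity assumptions and for generic costs \cite{bvb}. There are penalized and polynomial-time versions under smoothing \cite{bbjn,cm}. The threshold is essentially tight \cite{ww}, and nongeneric costs can fail at linear rank \cite{osv}. Below the threshold, Mei et al.\ \cite{mei} prove that local maxima of the MaxCut and synchronization SDPs are optimal up to $O(1/k)$ times the range of the objective; see \cite{groth} for a recent extension. Proposition~\ref{prop:hard} shows that the analogous statement is false for the verification SDP. Approximate solutions of logarithmic rank are known to \emph{exist}, by random projection of a full solution \cite{jl,syz}. We show that local search finds them, and that for ReLU networks their error can be charged to the interval radii.

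Several of our tools are borrowed. Averaging the Hessian over rank-one directions follows \cite{mei}. Steep penalties of logarithmic degree are in the spirit of packing algorithms \cite{pst}. Logarithmic barriers and local norms come from interior-point methods \cite{nn}, and our count of ascent steps is the usual one for second-order methods \cite{np}.

\section{Setup}

\paragraph{Notation.}
Norms are Euclidean or Frobenius unless marked otherwise, and $V_i$ is row $i$ of $V$. For a quadratic polynomial $q$, we write $Q$ for its homogeneous part of degree two. A quadratic form is applied to a matrix by summing over its columns, and we put $q(\mu,V)=q(\mu)+Q(V)$.

\paragraph{Networks.}
A network has units $1,\dots,n$, sorted into nonempty layers of depth $0,\dots,L$, with $L\ge1$. Units of depth $0$ are inputs. A hidden unit computes
\[
x_i=\relu(y_i(x)),\qquad y_i(x)=W_ix+b_i,
\]
where $W_{ij}=0$ unless $j$ has smaller depth than $i$. This covers convolutions and skip connections. The margin of an incorrect class over the true class is $f(x)=c^\top x+c_0$, with $c\neq0$.

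\paragraph{Attack model and interval bounds.}
The attacker may move each input by at most $\epsilon$ from its clean value $\bar x_i$. Let $f^\star$ be the largest margin it can reach. Any negative upper bound on $f^\star$ certifies robustness against this class. Each unit comes with an interval $[o_i-r_i,o_i+r_i]$. For inputs, $o_i=\bar x_i$ and $r_i=\epsilon$. For hidden units, the interval may be any \emph{valid} one, meaning that it contains every attainable activation. We set
\[
R=\textstyle\sum_i|c_i|\,r_i .
\]
We assume that $r_i>0$ for all units and $W_i\ne0$ for hidden units. With bounds from interval arithmetic, the other units are constant and can be folded into the biases.

\paragraph{The semidefinite relaxation.}
For $\rho\ge1$, define
\begin{align}
\fsdp(\rho)=\max_{\mu,V}\ \ &f(\mu)\label{eq:sdp}\\
\text{s.t.}\ \ &\mu_i\ge0,\quad \mu_i\ge y_i(\mu)&&\text{(linear constraints, $i$ hidden)}\nonumber\\
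&\mu_i(\mu_i-y_i(\mu))+\langle V_i,V_i-W_iV\rangle=0&&\text{(ReLU equations, $i$ hidden)}\nonumber\\
&(\mu_i-o_i)^2+\|V_i\|^2\le\rho^2r_i^2&&\text{(interval constraints, all $i$).}\nonumber
\end{align}
Here $\mu\in\R^n$, and $V$ has $n$ rows and any number of columns. We call that number the \emph{rank}. For $\rho=1$ this is the SDP of \cite{rsl}, with moment matrix $\left[\begin{smallmatrix}1&\mu^\top\\ \mu&\mu\mu^\top+VV^\top\end{smallmatrix}\right]$. A unit on which no bound is imposed, such as one in the last layer in \cite{rsl}, can be given an interval wide enough to be redundant. True activations with $V=0$ are feasible, so $f^\star\le\fsdp(1)$.

\section{Low-rank relaxations}
\label{sec:objective}

\paragraph{Key insight.}
We measure the violation of each quadratic equation relative to the lengths of the vectors in it, and we reward those lengths logarithmically. This has two effects. The curvature of the penalty is outweighed once the rank is logarithmic, whatever the size of the multipliers. In addition, relative violations in a ReLU network can be repaired at a cost that does not involve the weights.

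The first effect is not specific to networks, so we begin with a general quadratically constrained quadratic program (QCQP):
\begin{equation}
\max\ q_0(x)\quad\text{s.t.}\quad g_j(x)\ge0\ \ (1\le j\le J),\qquad q_a(x)=0\ \ (1\le a\le M).\label{eq:qcqp}
\end{equation}
The $g_j$ are affine, the $q_a$ are quadratic, and $M\ge1$. Its SDP relaxation maximizes $q_0(\mu,V)$ subject to $g_j(\mu)\ge0$ and $q_a(\mu,V)=0$.

\subsection{The objective}

Fix a tolerance $\delta\in(0,1]$, an even integer $p\ge2$, and matrices $A_a,B_a$ for each equation. For $V$ with $k$ columns, define the \emph{scale} and the \emph{residual}
\[
S_a=\|A_aV\|\,\|B_aV\|,\qquad t_a=\frac{q_a(\mu,V)}{\delta S_a}.
\]
On the open set $\Omega$ where all $g_j(\mu)$ and $S_a$ are positive, we maximize
\begin{equation}
F(\mu,V)=q_0(\mu,V)+\sum_j\log g_j(\mu)+\sum_a\big(\log S_a-t_a^p\big).\label{eq:F}
\end{equation}
At a point of $\Omega$, define the quadratic forms
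\[
N_a(v)=\frac12\left(\frac{\|A_av\|^2}{\|A_aV\|^2}+\frac{\|B_av\|^2}{\|B_aV\|^2}\right),
\]
so that $N_a(V)=1$. We call the scales \emph{admissible} if, throughout $\Omega$,
\begin{equation}
|Q_a(v)|\le3\,S_a(1+\delta|t_a|)\,N_a(v)\quad\text{for all $v$ and $1\le a\le M$.}\label{eq:adm}
\end{equation}
This always holds when $Q_a(v)=\langle A_av,B_av\rangle$, and every quadratic form can be written in that way.

\subsection{Nearly critical points}

The derivatives of $F$ involve the quantities
\[
\lambda_a=\frac{p\,t_a^{p-1}}{\delta S_a},\qquad\beta_a=1+p\,t_a^p,\qquad H=Q_0-\sum_a\lambda_aQ_a .
\]
We measure a direction $\Delta=(\nu,U)$ by the relative changes it causes:
\[
\|\Delta\|_\loc^2=\sum_j\Big(\frac{\nabla g_j\cdot\nu}{g_j(\mu)}\Big)^2+\sum_a\Big[N_a(\nu)+N_a(U)+\Big(\frac{\nabla q_a(\mu)\cdot\nu}{S_a}\Big)^2\Big].
\]

\begin{definition}\label{def:crit}
Let $\xi=1/\big(64(J+\sum_a\beta_a)\big)$. A point of $\Omega$ is \emph{nearly critical} if, for every direction $\Delta$,
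\[
\nabla F[\Delta]\le\xi\|\Delta\|_\loc\qquad\text{and}\qquad\nabla^2F[\Delta,\Delta]\le\xi\|\Delta\|_\loc^2 .
\]
\end{definition}
Every point with zero gradient and negative semidefinite Hessian is nearly critical. In particular, every local maximum is. The condition can be checked by linear algebra.

\section{Analysis of the objective}

\subsection{Geometric interpretation}

Suppose we add $zv$ to a column $u$ of $V$. Then $VV^\top$ changes by $z(uv^\top+vu^\top)+z^2vv^\top$. The second term is the move that a convex solver would make, and the first is a side effect of the low rank. On average a column carries a $1/k$ fraction of the squared length of each vector, so the squared side effect is of relative order $1/k$. The penalty charges for it with relative curvature $O(p/\delta^2)$. Once $k$ exceeds a constant multiple of $p/\delta^2$, the side effect can no longer block the move. The formal statement is as follows.

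\begin{proposition}\label{prop:general}
Suppose that the scales are admissible and $k\ge500p/\delta^2$. At every nearly critical point $(\mu,V)$,
\begin{equation}
H(v)\le-\frac14\sum_a\beta_aN_a(v)\quad\text{for all }v.\label{eq:concave}
\end{equation}
Moreover, every feasible point $(\mu^*,V^*)$ of the SDP relaxation of \eqref{eq:qcqp}, of any rank, satisfies
\begin{equation}
q_0(\mu^*,V^*)+\frac12\sum_j\frac{g_j(\mu^*)}{g_j(\mu)}+\frac18\sum_a\beta_aN_a(V^*)\;\le\; q_0(\mu,V)+J+M+1.\label{eq:gap}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:general}. The term $J+M+1$ plays the role of the duality gap on a central path, and its effect can be reduced by scaling up $q_0$. The last sum on the left bounds the residuals, because $t_a^p\le\beta_a$. For a general QCQP, that bound depends on how the scales at $V$ compare with those of a feasible point. For networks we will remove this dependence.

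\subsection{Comparison with exact constraints}

An exact constraint can charge for the side effect at first order. A vector may then be trapped by $k+1$ others, however much there is to gain by moving it.

\begin{proposition}\label{prop:hard}
Let $k\ge1$, $\rho\in[1,2]$ and $\tau\in(0,\frac14]$. There is a network with two hidden layers and $n=7k+10$ units for which the following holds, with $\bar x=0$, $\epsilon=1$ and bounds from interval arithmetic. The margin is negative at $\bar x$ and positive at an input of $\ell_\infty$ norm $4\tau$. We have $f^\star\ge1-3\tau$ and $R\le\frac12$. Yet program \eqref{eq:sdp}, restricted to rank $k$, has a local maximum of value $-\tau$.
\end{proposition}

The construction is in Appendix~\ref{app:lower}. For small $\tau$, this local maximum is wrong by almost the whole output interval. Allowing any fixed widening $\rho\le2$ does not help.

\section{Multi-layer networks}

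\subsection{Main theorem}

Given $\alpha,\gamma\in(0,1]$, set
\[
\delta=\frac{\alpha}{160L^2},\qquad K=\frac{6n}{\gamma},
\]
and let $p$ be the least even integer with $2^{p-1}\ge24K^4/\delta^2$. We apply Section~\ref{sec:objective} to the following QCQP, which has a slack variable $s_i$ for each unit:
\begin{align}
\max_{x,s}\ \ &\frac KR\,f(x)-\sum_i\frac{(x_i-o_i)^2}{r_i^2}\label{eq:net}\\
\text{s.t.}\ \ &x_i\ge0,\quad x_i-y_i(x)\ge0,\quad x_i(x_i-y_i(x))=0&&\text{($i$ hidden)}\nonumber\\
&s_i\ge0,\quad (x_i-o_i)^2+s_i-(1+\delta)r_i^2=0&&\text{(all $i$).}\nonumber
\end{align}
The ReLU equation of unit $i$ gets the scale $\|V_i\|\,\|W_iV\|$, and its interval equation gets the scale $\|V_i\|\,\|V_i\|$. The rows of $V$ for the slack variables occur in neither $F$ nor the local norm, so we drop them. Thus $F$ is a function of $(\mu,s,V)\in\R^{n(k+2)}$. Computing $F$ and its gradient takes $k+1$ products with each of $W$ and $W^\top$, and $O(nk)$ further operations.

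\begin{theorem}\label{thm:main}
Consider any ReLU network with valid interval bounds, and any
\[
k\ \ge\ 500p/\delta^2=O\Big(\frac{L^4}{\alpha^2}\log\frac n{\alpha\gamma}\Big).
\]
At every nearly critical point $(\mu,s,V)$ of $F$, all residuals satisfy $|t_a|\le2$, and
\[
\fsdp(1)-\gamma R\;\le\;f(\mu)\;\le\;\fsdp(1+\alpha).
\]
\end{theorem}

Hence $f(\mu)+\gamma R$ is always an upper bound on $f^\star$. If $\fsdp(1+\alpha)<-\gamma R$, then every local maximum certifies robustness. The proof is in Appendix~\ref{app:main}.

\paragraph{Repairing the residuals.}
The upper bound requires an exactly feasible point. If we moved a vector $V_i$ to satisfy its own equation, the change would pass through all later weight matrices and could be amplified by each of them. We leave $\mu$ and $V$ unchanged and append columns. For each layer, the new columns hold a small copy of $V$ that is cut off after that layer. Earlier units see a rescaled version of their old configuration, and later equations are unaffected. Each unit of the layer itself gets one free parameter, with which it solves its equation exactly.

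\subsection{Finding a nearly critical point}

Let $\kappa\ge2$ be such that all $r_i$ and all nonzero $|W_{ij}|$ lie in $[1/\kappa,\kappa]$, and $|b_i|,|o_i|\le\kappa$.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, the domain $\Omega$ is nonempty, and the following hold.

(a) From almost every point of $\Omega$, the gradient flow of $F$ converges to a nearly critical point.

(b) From an explicit starting point, an ascent method reaches a nearly critical point in $\mathrm{poly}(n,1/\alpha,1/\gamma,\log\kappa)$ steps. Each step solves a linear system and a generalized eigenvalue problem of dimension $n(k+2)$, in real arithmetic.
\end{theorem}

We prove this in Appendix~\ref{app:alg}.

\subsection{Lower bounds on the rank}

Call $(\mu,V)$ \emph{$\alpha$-feasible} if it satisfies the linear constraints of \eqref{eq:sdp}, the interval constraints with $\rho=1+\alpha$, and each ReLU equation up to an error of $(\alpha/L)\|V_i\|\,\|W_iV\|$. The points in Theorem~\ref{thm:main} are $\alpha$-feasible, since $|t_a|\le2$. The next result applies to all $\alpha$-feasible points, however they are found.

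\begin{proposition}\label{prop:rank}
Let $0<\alpha\le1/100$.

(a) For every integer $d\ge\alpha^{-2}$ there is a network with $L=2$, $n=O(d^2)$ and bounds from interval arithmetic, such that every $\alpha$-feasible point of rank $k$ with $f(\mu)\ge\fsdp(1)-(\alpha/d^2)R$ has
\[
k+1=\Omega\Big(\frac{\log d}{\alpha^2\log(1/\alpha)}\Big).
\]

(b) For every even $L$ there is a network of depth $L$, with valid bounds, such that every $\alpha$-feasible point of rank $k$ with $f(\mu)\ge\fsdp(1)-\alpha R$ has $k+1\ge L/(224\alpha)$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For the parameters in (a), Theorem~\ref{thm:main} uses rank $O(\alpha^{-2}\log d)$.

\section{Discussion}

A failed attack becomes a certificate when the attacker has enough extra channels and a small relative tolerance in the ReLU equations. The number of channels is logarithmic in the number of units and polynomial in the depth. The best exponent of the depth lies between $1$ and $4$, and we leave it open.

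Our constants are large. They do not account for the ranks of at most $10$ observed in \cite{chiuzhang}, and we have not tested the objective experimentally. Theorem~\ref{thm:alg} gives no rate for gradient flow, and we do not claim that its second-order method is faster than convex solvers. Finally, the certificate is only as tight as the SDP itself. A positive margin at a local maximum need not correspond to an adversarial example.

Proposition~\ref{prop:general} applies to any attack model and any additional cuts that can be written as in \eqref{eq:qcqp}. It would be interesting to know which stronger relaxations also admit a repair step that does not depend on the weights.

\appendix

\section{Proof of Proposition~\ref{prop:general}}
\label{app:general}

The second-order condition will show that a Lagrangian is concave. The first-order condition will then bound its value.

\paragraph{Part 1: Concavity.}
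Fix $v$, and consider the directions $\Delta_m=(0,ve_m^\top)$ for $m=1,\dots,k$. We treat one equation at a time and omit the index $a$. Put $\sigma=\log S$ and $N=N(v)$, and let primes denote derivatives along $\Delta_m$. Differentiating $\sigma-(q/\delta)^pe^{-p\sigma}$ twice gives, with $w=q'/(\delta S)$,
\begin{align}
(\sigma-t^p)''&=-\lambda q''+\beta\sigma''+p\,t^{p-2}w^2-p^2t^{p-2}(w-t\sigma')^2\nonumber\\
&\ge-2\lambda Q(v)+\beta\sigma''-2p^2t^{p-2}(w^2+t^2\sigma'^2).\label{eq:second}
\end{align}

We now sum over $m$. Let $X=AV/\|AV\|$ and $u=Av/\|AV\|$. The first two derivatives of $\log\|AV\|$ are $\langle u,Xe_m\rangle$ and $\|u\|^2-2\langle u,Xe_m\rangle^2$. Also $\sum_m\langle u,Xe_m\rangle^2\le\|u\|^2$. Adding the corresponding terms for $B$, we get
\[
\sum_m\sigma''\ge2(k-2)N,\qquad\sum_m\sigma'^2\le4N.
\]
By polarization, \eqref{eq:adm} bounds the bilinear form of $Q$:
\[
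|Q(v,\tilde v)|\le3S(1+\delta|t|)\sqrt{N(v)N(\tilde v)}.
\]
Since $q'=2Q(v,Ve_m)$ and $\sum_mN(Ve_m)=1$, it follows that
\[
\sum_mw^2\le36(\delta^{-1}+|t|)^2N\le72(\delta^{-2}+t^2)N.
\]
For even $p$ we have $p^{2/p}\le2$, so $p\,t^{p-2}=p^{2/p}(p\,t^p)^{1-2/p}\le2\beta$. Also $p\,t^p\le\beta$. Hence the last term of \eqref{eq:second} sums to at least
\[
-2p^2t^{p-2}(72\delta^{-2}+76t^2)N\ge-440p\delta^{-2}\beta N.
\]
Our assumption on $k$ gives $2(k-2)-440p\delta^{-2}\ge k$. Adding up all equations and the objective, we obtain
\[
2kH(v)+k\sum_a\beta_aN_a(v)\le\sum_m\nabla^2F[\Delta_m,\Delta_m]\le\xi k\sum_aN_a(v).
\]
Since $\beta_a\ge1$ and $\xi\le1/64$, this proves \eqref{eq:concave}.

\paragraph{Part 2: The value of the Lagrangian.}
Define
\[
\mathcal L(x)=q_0(x)+\sum_j\frac{g_j(x)}{g_j(\mu)}-\sum_a\lambda_aq_a(x).
\]
Its quadratic part is $H$, and $\nabla\mathcal L(\mu)\cdot\nu=\nabla F[(\nu,0)]$. Because $\lambda_aq_a(\mu,V)=\beta_a-1$,
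\[
\mathcal L(\mu)+H(V)=q_0(\mu,V)+J+M-\sum_a\beta_a.
\]
The scaling direction $(0,V)$ has local norm $\sqrt M$, and $\nabla F[(0,V)]=2\big(H(V)+\sum_a\beta_a\big)$. Applying Definition~\ref{def:crit} to $(0,-V)$ therefore gives
\begin{equation}
\mathcal L(\mu)\le q_0(\mu,V)+J+M+\xi M.\label{eq:value}
\end{equation}

\paragraph{Part 3: Comparison with a feasible point.}
Let $\nu=\mu^*-\mu$ and $\Lambda=\sum_jg_j(\mu^*)/g_j(\mu)$. By feasibility,
\begin{equation}
q_0(\mu^*,V^*)+\Lambda=\mathcal L(\mu^*)+H(V^*)=\mathcal L(\mu)+\nabla F[(\nu,0)]+H(\nu)+H(V^*).\label{eq:compare}
\end{equation}
It remains to bound the gradient term. From $q_a(\mu^*,V^*)=0$ we get
\[
\nabla q_a(\mu)\cdot\nu=-q_a(\mu,V)+Q_a(V)-Q_a(\nu)-Q_a(V^*).
\]
Write $E_a=N_a(\nu)+N_a(V^*)$. By \eqref{eq:adm} and $|t_a|\le\beta_a$, the right side is at most $S_a\big(\beta_a+6\beta_a(1+E_a)\big)$ in absolute value. We also have $\sqrt{N_a(\nu)}\le1+E_a$ and $|\nabla g_j\cdot\nu|\le g_j(\mu)+g_j(\mu^*)$. Thus
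\[
\|(\nu,0)\|_\loc\le J+\Lambda+8\sum_a\beta_a(1+E_a).
\]
Substituting this bound, \eqref{eq:concave} and \eqref{eq:value} into \eqref{eq:compare} yields
\[
q_0(\mu^*,V^*)+(1-\xi)\Lambda+\Big(\frac14-8\xi\Big)\sum_a\beta_aE_a\le q_0(\mu,V)+J+M+9\xi\Big(J+\sum_a\beta_a\Big).
\]
The choice of $\xi$ now gives \eqref{eq:gap}.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a hidden unit $i$, write
\[
h_i=\mu_i(\mu_i-y_i(\mu)),\qquad Q_i(v)=v_i^2-v_iW_iv,\qquad S_i=\|V_i\|\,\|W_iV\|.
\]
We use $t_i,\lambda_i,\beta_i,N_i$ for the quantities of its ReLU equation. For any unit $i$, we write $\pi_i$ for the multiplier $\lambda_a$ of its interval equation. The repair step is the following lemma, which we prove at the end of this section.

\begin{lemma}\label{lem:repair}
Consider a network of depth at most $L$, and let $0<\delta\le1/(32L)$. Suppose that every hidden unit has $h_i\ge0$, $S_i>0$ and $|h_i+Q_i(V)|\le2\delta S_i$. Then there are matrices $V'$ and $V''$, each obtained by appending columns to $V$, such that
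\begin{align*}
Q_i(V')&=-h_i,&\|V'_i\|^2&\le(1+160L^2\delta)\|V_i\|^2,\\
Q_i(V'')&=0,&\|V''_i\|^2&\le\|V_i\|^2/\delta .
\end{align*}
The equations hold for all hidden units, and the inequalities hold for all units.
\end{lemma}

\paragraph{Part 1: Lower-bounding $f(\mu)$.}
We first check \eqref{eq:adm}. It is immediate for the interval equations. On $\Omega$ we have $h_i>0$, so
\[
\|V_i\|^2=\delta t_iS_i-h_i+\langle V_i,W_iV\rangle\le S_i(1+\delta|t_i|).
\]
Together with $v_i^2\le2\|V_i\|^2N_i(v)$ and $|v_iW_iv|\le S_iN_i(v)$, this gives \eqref{eq:adm} for the ReLU equations. So Proposition~\ref{prop:general} applies. There are at most $n-1$ hidden units, and hence $J+M+1\le5n$.

Let $(\mu^*,V^*)$ be feasible for \eqref{eq:sdp} with $\rho=1$. It extends to a feasible point of the relaxation of \eqref{eq:net}, with slacks $s_i^*\ge\delta r_i^2$ and objective at least $(K/R)f(\mu^*)-n$. Put
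\begin{equation}
D=\sum_i\frac{(\mu_i-o_i)^2+\|V_i\|^2}{r_i^2},\qquad G=\delta\sum_i\frac{r_i^2}{s_i}.\label{eq:D}
\end{equation}
Then \eqref{eq:gap} gives
\begin{equation}
D+G/2\le\frac KR\big(f(\mu)-f(\mu^*)\big)+6n.\label{eq:budget}
\end{equation}
The left side is nonnegative, so $f(\mu^*)\le f(\mu)+\gamma R$. This is the lower bound.

\paragraph{Part 2: Bounding the interval residuals.}
We have $f(\mu)-f(\mu^*)\le R(\sqrt D+1)$ and $12\le6n\le K$. The right side of \eqref{eq:budget} is therefore at most $K\sqrt D+2K\le D/2+K^2$. Hence $D+G\le2K^2$, and
\[
\sum_i\frac{\|V_i\|^2}{s_i}\le\frac{DG}\delta\le\frac{K^4}\delta .
\]
The derivative of $F$ in $s_i$ is $1/s_i-\pi_i$. This coordinate direction has local norm at most $1/s_i+1/\|V_i\|^2$. Definition~\ref{def:crit}, applied with both signs, gives $|\pi_i|\,\|V_i\|^2\le2\|V_i\|^2/s_i+\xi$. Since $n\xi\le1$,
\begin{equation}
\sum_i\big(|\pi_i|+r_i^{-2}\big)\|V_i\|^2\le\frac{2K^4}\delta+1+2K^2\le\frac{3K^4}\delta.\label{eq:T}
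\end{equation}
The residual $t$ of the $i$th interval equation satisfies $p|t|^{p-1}=\delta|\pi_i|\,\|V_i\|^2\le3K^4$. By the choice of $p$, we get $|t|\le2$.

\paragraph{Part 3: Bounding the ReLU residuals.}
We use induction on the depth $\ell$. Suppose that $|t_j|\le2$ for all hidden units of depth less than $\ell$. Apply Lemma~\ref{lem:repair} to the network formed by the layers before $\ell$. Extend the resulting $V''$ to a matrix $U$ by giving every remaining unit a zero row.

Then $Q_j(U)=0$ for \emph{every} hidden unit $j$. The multipliers $\lambda_j$ drop out of $H(U)$, and \eqref{eq:T} gives
\[
-H(U)=\sum_j(\pi_j+r_j^{-2})\|U_j\|^2\le3K^4/\delta^2.
\]
If $i$ has depth $\ell$, the first $k$ entries of $W_iU$ are those of $W_iV$. Thus $N_i(U)\ge1/2$. Summing \eqref{eq:concave} over the columns of $U$, we find
\[
t_i^p\le\beta_i\le-8H(U)\le24K^4/\delta^2\le2^p.
\]
This completes the induction.

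\paragraph{Part 4: Upper-bounding $f(\mu)$.}
We can now apply Lemma~\ref{lem:repair} to the whole network. The pair $(\mu,V')$ satisfies the linear constraints and the ReLU equations exactly. By Part 2 and $s_i>0$,
\[
(\mu_i-o_i)^2+(1-2\delta)\|V_i\|^2\le(1+\delta)r_i^2.
\]
Since $160L^2\delta=\alpha$, it follows that
\[
(\mu_i-o_i)^2+\|V'_i\|^2\le(1+\alpha)\frac{1+\delta}{1-2\delta}\,r_i^2\le(1+\alpha)^2r_i^2.
\]
So $(\mu,V')$ is feasible for \eqref{eq:sdp} with $\rho=1+\alpha$, and $f(\mu)\le\fsdp(1+\alpha)$.\qed

\subsection{Proof of Lemma~\ref{lem:repair}}

Let $w=32\delta$, so that $Lw\le1$, and write $\eta_i=W_iV$. We will choose a number $\theta_i$ for each hidden unit. For $m=1,\dots,L$, define $V^{(m)}$ by
\[
V^{(m)}_i=\begin{cases}V_i&\text{if $i$ has depth less than $m$},\\ \theta_i\eta_i&\text{if $i$ has depth $m$},\\0&\text{otherwise.}\end{cases}
\]
Let $Z=[\,V,\ \sqrt w\,V^{(1)},\dots,\sqrt w\,V^{(L)}\,]$. For an input, $\|Z_i\|^2=(1+Lw)\|V_i\|^2$, which meets both norm bounds.

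Fix a hidden unit $i$ of depth $\ell$, and put $\omega=(L-\ell)w\le1$. For $m>\ell$, the block $V^{(m)}$ agrees with $V$ on $i$ and on all units that feed into it. For $m<\ell$, its $i$th row vanishes. Therefore
\[
Q_i(Z)=(1+\omega)Q_i(V)+w(\theta_i^2-\theta_i)\|\eta_i\|^2,\qquad
\|Z_i\|^2=(1+\omega)\|V_i\|^2+w\theta_i^2\|\eta_i\|^2.
\]
These expressions involve no other $\theta_j$, so we can treat each unit separately.

The hypotheses give $-S_i\le Q_i(V)\le2\delta S_i$. The second inequality implies $\|V_i\|\le(1+2\delta)\|\eta_i\|$, so $S_i\le2\|\eta_i\|^2$. We need to solve $w(\theta_i^2-\theta_i)\|\eta_i\|^2=E$, where
\begin{align*}
E&=-(h_i+Q_i(V))-\omega Q_i(V)\in[-4\delta S_i,\ (2\delta+\omega)S_i]&&\text{for }V',\\
E&=-(1+\omega)Q_i(V)\in[-4\delta S_i,\ 2S_i]&&\text{for }V''.
\end{align*}
In both cases $E/(w\|\eta_i\|^2)\ge-8\delta/w=-1/4$, so there is a real root $\theta_i\le1/2$. For this root $|\theta_i|\le2|\theta_i^2-\theta_i|$, and hence
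\[
w\theta_i^2\|\eta_i\|^2\le\frac{4E^2}{w\|\eta_i\|^2}=\frac4w\Big(\frac E{S_i}\Big)^2\|V_i\|^2.
\]
For $V'$ we have $|E|\le LwS_i$, so the squared norm grows by a factor of at most $1+Lw+4L^2w\le1+160L^2\delta$. For $V''$ we have $|E|\le2S_i$, so the factor is at most $2+16/w\le1/\delta$.\qed

\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

Subtract the constant $(K/R)f(o)$ from $F$, and define $D$ as in \eqref{eq:D}. Below, $C$ denotes a sufficiently large universal constant.

\paragraph{Part 1: Superlevel sets are compact.}
The term $q_0(\mu,V)$ is now at most $K\sqrt D-D$. Every argument of a logarithm in $F$, other than the slacks, is at most $(n\kappa)^C(1+D)$. A slack satisfies $s_i\le(2r_i^2+\|V_i\|^2)(1+|t|)$, where $t$ is the residual of its equation. Since $\log(1+|t|)\le1+t^p/2$, we get
\begin{equation}
F\le O\big(K^2+n\log(n\kappa)\big)-\frac D2-\frac12\sum_at_a^p.\label{eq:coercive}
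\end{equation}
On a superlevel set, $D$ and the residuals are therefore bounded, and so are $\mu$, $s$ and $V$. Every logarithm is then bounded above, and consequently also below. So the superlevel set is a compact subset of $\Omega$.

\paragraph{Part 2: A starting point.}
Let $\sigma=\delta/(16L\kappa(n\kappa)^L)$. We build a vector $v$ one unit at a time. Put $w_i=\sigma$ for inputs and $w_i=W_iv$ for hidden units, and let $v_i=\theta_iw_i$ with $\theta_i\in[\frac14,\frac34]$. If $j$ is the last index with $W_{ij}\ne0$, we require $|w_i|\ge|W_{ij}w_j|/(8n)$. Given the earlier choices, this excludes an interval of length $1/(4n)$ for $\theta_j$. There are at most $n$ such intervals, so a choice always remains. Thus
\[
\sigma(8n\kappa)^{-L}\le|w_i|\le\sigma(n\kappa)^L .
\]

Set $V=ve_1^\top$, and put $\mu_i=\bar x_i$ for inputs. For each hidden unit in turn, let $\mu_i$ be the larger root of
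\[
\mu_i(\mu_i-y_i(\mu))=\theta_i(1-\theta_i)w_i^2.
\]
The ReLU equations hold exactly, and $0<\mu_i-\relu(y_i(\mu))\le|w_i|$. By induction on depth, $\mu_i$ is within $L\sigma(n\kappa)^L\le\delta r_i/16$ of the clean activation. The same quantity bounds $|v_i|$. We can therefore solve each interval equation exactly, with $s_i\ge\delta r_i^2/2$. This point lies in $\Omega$, has zero residuals, and satisfies
\[
F\ge-O\big(K+nL\log(n\kappa/\delta)\big).
\]
Here we used that $\log\mu_i+\log(\mu_i-y_i(\mu))=\log\big(\theta_i(1-\theta_i)w_i^2\big)$.

\paragraph{Part 3: Gradient flow.}
We use two published facts. First, a gradient trajectory of a real analytic function that stays in a compact subset of its domain converges to a critical point \cite{loj}. Second, let $\Phi$ be a $C^1$ map from an open set to itself, with everywhere invertible Jacobian. Then the points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus above $1$ form a null set \cite{lee}.

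The function $F$ is analytic on $\Omega$. By Part 1, its flow exists for all positive times and converges. Take $\Phi$ to be the time-one map of the flow. Its Jacobian is invertible, and at a critical point it equals $\exp(\nabla^2F)$. So from almost every start the limit has negative semidefinite Hessian. This proves (a).

\paragraph{Part 4: Counting steps.}
Consider a point whose value is at least that of the starting point. By \eqref{eq:coercive}, both $D$ and $\sum_a\beta_a$ are bounded by a polynomial in $n$, $1/\alpha$, $1/\gamma$ and $\log\kappa$. Let $\|\Delta\|_\loc=1$, and let $\psi(z)$ be the change in $F$ after moving by $z\Delta$.

The term $q_0$ is quadratic in $z$, with second derivative at most $2D$ in absolute value. For the other terms, let $z$ be complex with $|z|\le\delta/(Cp)$, and extend $g_j$, $q_a$, $\|A_aV\|^2$ and $\|B_aV\|^2$ as polynomials in $z$. By the definition of the local norm, $g_j$ and the squared norms change by factors $1+O(|z|)$. By that definition and \eqref{eq:adm}, $q_a$ changes by $O(|z|)S_a(1+\delta|t_a|)$. Hence
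\[
|t_a(z)|\le(1+1/p)\max(1,|t_a|),\qquad\text{and so}\qquad|t_a(z)|^p\le e\beta_a.
\]
These terms are thus holomorphic on the disc and change by $O(J+\sum_a\beta_a)$ in total. On the disc of half the radius, Cauchy's estimates give
\[
|\psi''|,\ |\psi'''|\ \le\ \Gamma:=C^4(p/\delta)^3\Big(J+\sum_a\beta_a\Big)+2D .
\]

If the point is not nearly critical, some unit direction has $\psi'(0)>\xi$ or $\psi''(0)>\xi$. For \eqref{eq:net} the squared local norm is a positive definite quadratic form. A linear solve or a generalized eigenvector therefore finds such a direction. Choose its sign so that $\psi'(0)\ge0$, and move by $z=\xi/\Gamma$. By Taylor's theorem, $F$ increases by at least $\xi^3/(3\Gamma^2)$, which is inverse polynomial. By Parts 1 and 2, the total possible increase is polynomial. This proves (b).\qed

\section{Proofs of Propositions~\ref{prop:hard} and~\ref{prop:rank}}
\label{app:lower}

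We use the vector picture of \cite{rsl}. Unit $i$ has the vector $\vec x_i=(\mu_i,V_i)\in\R^{k+1}$, and the constant $1$ has the vector $\vec e=(1,0)$. Affine combinations of units have the corresponding combinations of vectors. The \emph{mean} of a vector is its inner product with $\vec e$. In the networks below, each occurrence of $|y|$ is computed by its own \emph{pair} of units, as $\relu(y)+\relu(-y)$.

\begin{lemma}\label{lem:pair}
(i) If both units of a pair satisfy their ReLU equations up to $\theta\|V_i\|\,\|W_iV\|$, then their vectors sum to a vector of norm at most $(1+2\theta)\|\vec y\|$.

(ii) If $\|\vec u\|=\|\vec y\|$ and $\vec u\cdot\vec e\ge|\vec y\cdot\vec e|$, then the vectors $(\vec u\pm\vec y)/2$ satisfy the linear constraints and ReLU equations of the pair, and they sum to $\vec u$. If $\vec u=\|\vec y\|\vec e$ and $\|\vec y\|\le2$, they also satisfy the interval constraint for $[0,2]$.
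\end{lemma}

\begin{proof}
For (i), let $\vec z$ be the vector of $\relu(y)$. We have $\vec z\cdot(\vec z-\vec y)\le\theta\|\vec z\|\,\|\vec y\|$, so $\|\vec z\|\le(1+\theta)\|\vec y\|$. Hence
\[
\|2\vec z-\vec y\|^2=\|\vec y\|^2+4\vec z\cdot(\vec z-\vec y)\le(1+2\theta)^2\|\vec y\|^2.
\]
Apply the same bound with $-\vec y$ and use the triangle inequality. Part (ii) follows by substitution. In its last case, the distance to $\vec e$ is at most $\|\vec y\|/2+(1-\|\vec y\|/2)=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

Take inputs $x_0,\dots,x_{k+1}$ and the margin
\[
f=\relu(\relu(x_0)-\tau)-\tau-\frac{\tau}{4(k+1)}\sum_{j=1}^{k+1}\sum_\pm\relu\big(\rho-|x_j\pm x_0|\big).
\]
The three layers have $k+2$, $4k+5$ and $2k+3$ units. On real inputs, the final term subtracts a quantity in $[0,\tau]$. So $f<0$ at the origin, $f>0$ when $x_0=4\tau$, and $f\ge1-3\tau$ when $x_0=1$. Interval arithmetic gives $[0,2]$ for the paired units, $[0,1]$ for $\relu(x_0)$, and $[0,1-\tau]$ or $[0,\rho]$ in the last layer. Thus $R\le1/2$.

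Let $\vec x_0=0$, and let $\vec x_1,\dots,\vec x_{k+1}$ be $\rho$ times an orthonormal basis of $\R^{k+1}$. By Lemma~\ref{lem:pair}(ii), we can make every pair sum to $\rho\vec e$. Give all other units the zero vector. This point is feasible and has value $-\tau$.

Now take any feasible point sufficiently close to it. The vector $\vec g$ of $\relu(x_0)$ has $\|\vec g\|\le\|\vec x_0\|$. The ReLU equation of the next unit, with vector $\vec z$, gives
\[
\tau\,\vec z\cdot\vec e=\vec z\cdot(\vec g-\vec z)\le\|\vec g\|^2/4 .
\]
So the first term of $f$ is at most $\|\vec x_0\|^2/(4\tau)$. The vectors $\vec x_j/\rho$ are still close to an orthonormal basis, so some $j$ has $|\vec x_j\cdot\vec x_0|\ge\rho\|\vec x_0\|/(2\sqrt{k+1})$. Since $\|\vec x_j\|\le\rho$ and $\vec x_0$ is small, one choice of sign gives
\[
\|\vec x_j\pm\vec x_0\|\le\rho-\frac{\|\vec x_0\|}{4\sqrt{k+1}}.
\]
By Lemma~\ref{lem:pair}(i) and the linear constraints, the corresponding unit in the last layer has mean at least $\|\vec x_0\|/(4\sqrt{k+1})$. The other means are nonnegative. For small $\vec x_0$ we conclude that
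\[
f(\mu)\le-\tau+\frac{\|\vec x_0\|^2}{4\tau}-\frac{\tau\|\vec x_0\|}{16(k+1)^{3/2}}\le-\tau,
\]
so the point is a local maximum.\qed

\subsection{Proof of Proposition~\ref{prop:rank}}

\paragraph{Part (a).}
Take inputs $x_1,\dots,x_d\in[-1,1]$ and
\[
f=-\sum_{i<j}\sum_\pm\relu\big(\sqrt2-|x_i\pm x_j|\big).
\]
Then $R\le d^2$. Orthonormal input vectors and Lemma~\ref{lem:pair}(ii) show that $\fsdp(1)=0$.

At a point as in the statement, $f(\mu)\ge-\alpha$, so each unit of the last layer has mean at most $\alpha$. Lemma~\ref{lem:pair}(i) with $\theta=\alpha/2$ gives
\[
\|\vec x_i\pm\vec x_j\|\ge\frac{\sqrt2-\alpha}{1+\alpha}\ge\sqrt2\,(1-2\alpha).
\]
Since $\|\vec x_i\|\le1+\alpha$, this implies $|\vec x_i\cdot\vec x_j|\le6\alpha$ and $\|\vec x_i\|^2\ge1-10\alpha\ge1/2$. After normalization, we have $d$ unit vectors in $\R^{k+1}$ whose inner products are at most $12\alpha$ in absolute value. Alon \cite{alon} proves that a real $d\times d$ matrix with unit diagonal and other entries in $[-\zeta,\zeta]$, where $d^{-1/2}\le\zeta<1/4$, has rank $\Omega\big(\log d/(\zeta^2\log(1/\zeta))\big)$. We apply this to the Gram matrix with $\zeta=12\alpha$.

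\paragraph{Part (b).}
Let $d=\lceil L/\alpha\rceil$. The network has one input $w\in[-1,1]$ and $L/2$ stages. Each stage uses two layers to compute
\[
u_i=|w|\quad(1\le i\le d),\qquad w'=\frac1{\sqrt2\,d(d-1)}\sum_{i<j}\sum_\pm|u_i\pm u_j|,
\]
and passes $w'$ to the next stage. The margin is the final $w'$. On real inputs $w'=|w|/\sqrt2$, so $[-2,2]$ is valid for all hidden units. With these bounds, $R=2\sqrt2\le3$.

Suppose that $\vec w$ is a unit vector orthogonal to $\vec e$. By Lemma~\ref{lem:pair}(ii), we can make the $\vec u_i$ orthonormal and orthogonal to $\vec e$. We can then make all pairs in the next layer sum to one vector of length $\sqrt2$. We take it orthogonal to $\vec e$, except in the last stage, where we take $\sqrt2\,\vec e$. All hidden vectors have norm at most $\sqrt2$, so this point is feasible and $\fsdp(1)\ge1$.

Now consider an $\alpha$-feasible point. We may assume $k+1\le d/2$, since otherwise the claim holds. The Gram matrix of $d$ unit vectors in $\R^{k+1}$ has squared Frobenius norm at least $d^2/(k+1)$. So the average squared inner product of distinct vectors is at least $1/(2(k+1))$. Because $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$, the average length of their sums and differences is at most $\sqrt2\,\big(1-\frac1{16(k+1)}\big)$. By convexity, the same holds for vectors of norm at most one. Applying Lemma~\ref{lem:pair}(i) in both layers of a stage, we get
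\[
\|\vec w'\|\le\Big(1+\frac{2\alpha}L\Big)^2\Big(1-\frac1{16(k+1)}\Big)\|\vec w\|.
\]
The input vector has norm at most $1+\alpha$, so $f(\mu)\le\exp\big(3\alpha-\frac L{32(k+1)}\big)$. By assumption $f(\mu)\ge1-3\alpha\ge e^{-4\alpha}$. Therefore $k+1\ge L/(224\alpha)$.\qed

\end{document}
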